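# Lifetime Drawdown under Aging: A Sharp Threshold for Raising Maximum Wealth near the Safe Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual consumes at a constant rate $c$, invests in a Black–Scholes market with interest rate $r$, and minimizes the probability that her wealth falls to a fraction $\alpha\in(0,1)$ of its running maximum before she dies. For an exponential lifetime, earlier work found that she should raise her maximum whenever it is near the safe level $c/r$. We prove that sufficiently fast aging reverses this conclusion. Suppose that her lifetime has a positive $C^1$ density $g$ and that $\kappa=-g'/g$ has a positive lower limit. Let $\delta$ be half the squared Sharpe ratio. At age $t$ and near the safe level, her unique optimal strategy never sets a new maximum if $\liminf_{s\to\infty}e^{-rs}\kappa(t+s)>\delta/\alpha$. If the upper limit is less than $\delta/\alpha$ and wealth is at its maximum, then no strategy of that kind is optimal. Under a Gompertz law with aging rate $b>r$, setting a new maximum can be optimal only on a compact set of ages and maxima in $[0,\infty)\times(0,c/r)$. For $0<b<r$, we find the exact asymptotic location of the critical high-water mark at advanced ages.

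**Journal of Economic Literature Classification:** G11 (primary); C61, G22 (secondary).

## 1. Introduction

A retiree who measures her losses from her high-water mark has mixed feelings about a gain. The gain helps to pay for her consumption, but a new maximum also raises the level at which she will feel that she has lost too much. We ask when she should let her maximum rise, given that her mortality changes as she ages.

Angoshtari et al. (2016a) study this question for an exponential lifetime. Subject to a hypothesis on a singular differential equation, they find a critical high-water mark $m^*<c/r$. Below $m^*$, the individual caps her wealth at its current maximum; above $m^*$, she lets the maximum rise. For an aging individual, their Remark 2.1 suggests using the constant-hazard solution and updating the hazard rate yearly. Moore and Young (2006) found that scheme to be nearly optimal for lifetime ruin.

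In other work, Chen et al. (2015) show that capping is optimal under proportional consumption and an exponential lifetime. Angoshtari et al. (2016b) show that the maximum should be allowed to rise when the horizon is infinite. Sekine and Wunsch (2026) minimize the time spent in drawdown relative to a benchmark. We know of no earlier work that decides, for the probability of lifetime drawdown, whether to raise the maximum when the hazard rate varies with age.

We show that the answer depends on whether mortality grows faster than money in the bank. Under the Gompertz hazard rate $\lambda_0e^{bt}$ with $b>r$, an individual close enough to the safe level should cap her wealth at every age, and beyond an explicit age she should do so at every level of wealth. If $\lambda_0$ is small, then capping is optimal for low and for high maxima but not for all intermediate ones, so no single critical mark exists. Human mortality is commonly modeled with $b$ near $0.1$ (Huang et al., 2017), well above real interest rates. For a general lifetime, we find the sharp constant at which the behavior near the safe level changes.

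The explicit dual solution of Angoshtari et al. (2016a) is not available here, and we do not use their hypothesis. Instead, we prove a first-order differential inequality for the value of the capped problem by changing age and wealth simultaneously. Three ingredients come from elsewhere:

- The power martingales are those of Young (2004).
- The smoothing of a value function follows Krylov (2000).
- Condition (4.2) is a supersolution form of Black's equation for risk tolerance. For comparison results for that equation, see Xia (2011) and Källblad and Zariphopoulou (2017).

Section 2 sets out the model. Section 3 proves a verification theorem, which yields a necessary and sufficient condition for capping. Section 4 gives one tool for checking that condition and another for improving on capped strategies. Section 5 contains the main theorems, and Section 6 concludes. Technical proofs are in the appendices.

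## 2. Financial market, mortality, and probability of lifetime drawdown

Let $B$ be the Brownian motion on Wiener space, with its augmented filtration. The riskless rate is $r>0$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. Put $\theta=(\mu-r)/\sigma$ and $\delta=\theta^2/2$. We write $t$ for the individual's present age, measured from a reference age, and $s$ for elapsed time. A strategy is a progressively measurable process $\pi$ with $\int_0^s\pi_u^2\,du<\infty$ almost surely for all $s$. Wealth and maximum wealth are given by
$$
dW_s=(rW_s+(\mu-r)\pi_s-c)\,ds+\sigma\pi_s\,dB_s,\quad W_0=w,\qquad M_s=m\vee\sup_{u\le s}W_u .
$$
Fix $\alpha\in(0,1)$, and let $\tau_\alpha=\inf\{s:W_s\le\alpha M_s\}$. We take $\alpha m<w\le m<c/r$. For $m\ge c/r$, the problem reduces to one of lifetime ruin.

The age at death is independent of $B$. It has survival function $G$, density $g$, and hazard rate $\lambda=g/G$. The following assumption holds throughout.

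**Assumption 2.1.** *The density $g$ is positive and $C^1$ on $[0,\infty)$, and $\kappa:=-g'/g=\lambda-\lambda'/\lambda$ satisfies $\liminf_{t\to\infty}\kappa(t)>0$.*

For an exponential lifetime, $\kappa=\lambda$. For a Gompertz lifetime, $\kappa=\lambda-b$. For convenience, extend $g$ to a positive $C^1$ function on $[-1,\infty)$, with $G(t)=\int_t^\infty g$. Then $g$ is bounded and uniformly continuous, and there are positive constants $A\ge1$, $k_0$, and $b_0$ such that
$$
g(t+s)\le g(t)\min\left(Ae^{-k_0s},\,e^{b_0s}\right),\qquad s\ge0. \tag{2.1}
$$

With $G(\infty)=0$, define
$$
\phi(t,w,m)=\inf_\pi\mathbf E\,G(t+\tau_\alpha).
$$
The minimum probability of lifetime drawdown for someone alive at age $t$ is $\phi/G(t)$. Call a strategy *capped* if $W\le m$ up to time $\tau_\alpha$ almost surely. Let $\Phi(t,w,m)$ be the same infimum over capped strategies.

**Definition 2.2.** *Capping is optimal at $(t,m)$* if, for every $w\in(\alpha m,m]$, the infimum $\phi(t,w,m)$ is attained, the optimal strategy is unique up to time $\tau_\alpha$, and that strategy is capped. *Capping fails at $(t,m)$* if $\phi(t,m,m)<\Phi(t,m,m)$.

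Next, we rescale the capped problem. A *shortfall process* is a solution of
$$
dX_s=rX_s\,ds-v_s(2\delta\,ds+\theta\,dB_s)
$$
for some strategy $v$. These processes form a vector space, which contains $e^{rs}$ and $c/r-W$. Write $\tau=\inf\{s:X_s\ge1\}$. For $0<\rho\le x\le1$, let $\mathcal C(x,\rho)$ be the set of shortfall processes that start at $x$ and satisfy $X\ge\rho$ up to time $\tau$. Define
$$
F(t,x,\rho)=\inf_{X\in\mathcal C(x,\rho)}\mathbf E\,G(t+\tau),\qquad H(t,\rho)=F(t,\rho,\rho),
$$
with $F=0$ at $t=\infty$. Then
$$
\Phi(t,w,m)=F\left(t,\frac{c/r-w}{c/r-\alpha m},\rho(m)\right),\qquad\text{in which}\quad \rho(m)=\frac{c/r-m}{c/r-\alpha m}.
$$
The ratio $\rho(m)$ decreases from $1$ to $0$ on $(0,c/r)$, and
$$
c/r-\alpha m=\frac{(1-\alpha)c/r}{1-\alpha\rho(m)}. \tag{2.2}
$$

We use the following notation.

- $T(x)=r^{-1}\ln(1/x)$ is the value of $\tau$ when $v\equiv0$.
- $\mathcal L^vf=f_t+(rx-2\delta v)f_x+\delta v^2f_{xx}$.
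- On a finite horizon $Z$, the measure $\mathbf Q$ has density $e^{-\theta B_Z-\delta Z}$. Under $\mathbf Q$, the process $e^{-rs}X_s$ is a local martingale.

For $0<p<r/\delta$, put
$$
\gamma=1+\frac1p,\qquad k(p)=\gamma(r-\delta p),\qquad r_p=r-2\delta p-\delta p^2,\qquad \omega=\frac{r_p}{\delta p^2}.
$$
The function $k$ decreases from $\infty$ to $0$, and $k(p)\sim r/p$ as $p\to0$. Under Young's (2004) strategy $v=pX$, the process $\ln X$ has drift $r_p$, and $e^{-k(p)s}X_s^\gamma$ and $X_s^{-\omega}$ are martingales.

Conditionally on the past at a finite stopping time, a shifted shortfall process is again a shortfall process. Indeed, stochastic integrals are preserved under regular conditional probabilities; see Claisse et al. (2016, Lemma 4.1 of the arXiv version). We use this fact without further comment. The letter $C$ denotes a constant that may change from line to line.

## 3. Verification theorem

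We first collect some estimates and basic properties of $F$. Lemmas 3.1 and 3.2 are proved in Appendix A, and Proposition 3.3 is proved in Appendix B.

**Lemma 3.1.** *Let $X$ be a shortfall process with $X_0=x\in(0,1]$, and consider the inequality*
$$
\mathbf E\,G(t+\tau)\ge G(t)-\frac{g(t)(1-x)}{r-\delta p}. \tag{3.1}
$$

*(i) It holds if $0<p<r/\delta$ and $\kappa\ge k(p)$ on $[t,\infty)$.*

*(ii) It holds for some $p=p_0\in(0,r/\delta)$ that does not depend on $t$, $x$, or $X$.*

*(iii) Let $\zeta\le\tau$ be a stopping time with $X\ge\rho$ up to $\zeta$. As $\rho\to1$, uniformly in the other data,*
$$
G(t)-\mathbf E\,G(t+\zeta)\le(1+o(1))\frac{g(t)(1-x)}r,\qquad \mathbf P(\zeta<\infty,\,X_\zeta=\rho)\le(1+o(1))\frac{1-x}{1-\rho}.
$$

*(iv) If $Z>T(x)$, then $\mathbf P(\tau\le Z)\ge e^{-2\delta Z}(x-e^{-rZ})^2$.*

**Lemma 3.2.** *(i) $F$ is non-increasing in $t$ and non-decreasing in $x$ and $\rho$. For $0\le h\le T(x)$,*
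$$
F(t,x,\rho)\le F(t+h,xe^{rh},\rho)\le G(t+T(x)). \tag{3.2}
$$

*(ii) $F$ is Lipschitz in $(t,\ln x)$, uniformly in $\rho$. Also, $0\le F(t,\ell x,\ell\rho)-F(t,x,\rho)\le C(\ell-1)$ for $1\le\ell\le1/x$. Thus, $H$ is locally Lipschitz and non-decreasing in $\rho$.*

*(iii) If $X_0=x$ and $\zeta\le\tau$ is a stopping time with $X\ge\rho$ up to $\zeta$, then $F(t,x,\rho)\le\mathbf E\,F(t+\zeta,X_\zeta,\rho)$. If $X\in\mathcal C(x,\rho)$, then the right side is at most $\mathbf E\,G(t+\tau)$.*

*(iv) Let $\chi$ be a smooth probability density with compact support in $(0,1)^2$. The function*
$$
F^\varepsilon(t,x)=\iint F(t+\varepsilon z_1,\,xe^{\varepsilon z_2},\,\rho)\,\chi(z_1,z_2)\,dz_1\,dz_2
$$
*is smooth for $\rho\le x\le e^{-\varepsilon}$ and satisfies $\mathcal L^vF^\varepsilon\ge0$ there for every $v\in\mathbf R$.*

*(v) $F$ is strictly convex in $x$. Its slope in $x$ has a positive lower bound when $t$ and $1/\rho$ are bounded.*

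*(vi) Fix $t\ge0$. If $\rho\le x$ are within $O(h)$ of a fixed point of $(0,1)$, then $F(t,xe^{rh},\rho)\le F(t-h,x,\rho)+o(h)$ as $h\downarrow0$.*

**Proposition 3.3.** *The infimum $F(t,x,\rho)$ is attained, and the minimizer is unique up to time $\tau$.*

We also need an elementary fact. Suppose that a locally Lipschitz function has a non-positive derivative almost everywhere along a $C^1$ vector field. Then it is non-increasing along every integral curve. Fubini's theorem gives this for almost every curve, and continuity gives it for the rest.

The verification theorem compares the true drawdown level with a more lenient one, which rises at a rate $\beta\le\alpha$ as the maximum rises.

**Theorem 3.4.** *Fix $t_0\ge0$, $0<m<m_1\le c/r$, and $\beta\in(0,\alpha]$. Define*
$$
\rho_\beta(m')=\frac{c/r-m'}{c/r-\alpha m-\beta(m'-m)}.
$$
*Let $J\subset(0,1)$ be an open interval that contains $\rho_\beta(m')$ for all $m'\in[m,m_1]$ with $m'<c/r$. Suppose that*

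*(i) $H_t+r\rho(1-\beta\rho)H_\rho\le0$ almost everywhere on $(t_0,\infty)\times J$, and*

*(ii) either $m_1=c/r$, or $H(t,\rho_\beta(m_1))\le\phi(t,m_1,m_1)$ for all $t\ge t_0$.*

*Then $\phi(t,\cdot,m)=\Phi(t,\cdot,m)$ for all $t\ge t_0$. If $\beta<\alpha$, then capping is optimal at $(t,m)$ for all $t\ge t_0$.*

*Proof.* Put $n=c/r-m$ and $n_1=c/r-m_1$. Let $a(y)=K+\beta y$, in which $K=c/r-\alpha m-\beta n>0$. For small $h>0$, define
$$
y_j=ne^{-rhj},\qquad a_j=a(y_{j-1}),\qquad \rho_j=y_j/a_j,\qquad F_j(t,u)=F(t+h,u/a_j,\rho_j).
$$
If $n_1>0$, choose $h$ so that $y_N=n_1$ for an integer $N$, and use only $j\le N$. All the $\rho_j$ lie in $J$ when $h$ is small.

The flow $\rho'=r\rho(1-\beta e^{rh}\rho)$ carries $\rho_{j+1}$ to $\rho_j$ in time $h$. Because $H_\rho\ge0$, condition (i) implies that $H$ is non-increasing along this flow. Together with (3.2), this gives
$$
F_j(t,y_j)=H(t+h,\rho_j)\le H(t,\rho_{j+1})\le F_{j+1}(t,y_j),\qquad t\ge t_0. \tag{3.3}
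$$

Fix any strategy, and put $U=c/r-W$. Let $\zeta_j$ and $\zeta$ be the times at which $U$ first reaches $y_j$ and $n_1$, respectively. Let
$$
\tau'=\inf\{s:U_s\ge a(c/r-M_s)\}\ge\tau_\alpha .
$$
Set $\zeta_{-1}=0$. Between $\zeta_{j-1}$ and $\zeta_j\wedge\tau'$, we have $y_j\le U\le a_j$, and $U<a_j$ before $\tau'$. Apply Lemma 3.2(iii) to $U/a_j$ on these intervals, and apply (3.3) at their endpoints. By induction,
$$
F_0(t,U_0)\le\mathbf E\left[G(t+\tau')\mathbf 1_{\{\tau'\le\zeta_j\}}+F_j(t+\zeta_j,y_j)\mathbf 1_{\{\zeta_j<\tau'\}}\right].
$$

If $n_1=0$, let $j\to\infty$, and use $F_j(\cdot,y_j)\le G(T(\rho_j))\to0$. If $n_1>0$, take $j=N$. On $\{\zeta<\tau_\alpha\}$, monotonicity and condition (ii) give
$$
F_N(t+\zeta,y_N)\le H(t+\zeta,\rho_\beta(m_1))\le\mathbf E[G(t+\tau_\alpha)\mid\mathcal F_\zeta].
$$
In both cases, let $h\to0$ and use Lemma 3.2(ii) to obtain
$$
\Phi(t,w,m)\le\mathbf E\,G(t+\tau_\alpha)-\mathbf E\left[\big(G(t+\tau_\alpha)-G(t+\tau'\wedge\zeta)\big)\mathbf 1_{\{\tau_\alpha<\zeta\}}\right]. \tag{3.4}
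$$
The last expectation is non-negative, so $\phi=\Phi$.

Now suppose that $\beta<\alpha$ and that the strategy is not capped. Then $U$ reaches some $y\in(n_1,n)$ before $\tau_\alpha$ with positive probability. From there, the event $\{\tau_\alpha<\zeta\}$ has positive probability. Otherwise, optional stopping under $\mathbf Q$ would give $y\le n_1+(c/r)e^{-rZ}$ for every $Z$, which is false. On this event $M_{\tau_\alpha}>m$, so $\tau'>\tau_\alpha$. Hence the last expectation in (3.4) is positive, and the strategy is not optimal. Proposition 3.3 completes the proof. $\square$

Condition (i) with $\beta=\alpha$ is also necessary.

**Corollary 3.5.** *Fix $t_0\ge0$ and $0<m_0<c/r$. We have $\phi=\Phi$ for all $t>t_0$ and $m>m_0$ if and only if*
$$
H_t+r\rho(1-\alpha\rho)H_\rho\le0\quad\text{almost everywhere on }(t_0,\infty)\times(0,\rho(m_0)). \tag{3.5}
$$

*Proof.* Sufficiency follows from Theorem 3.4. For necessity, suppose that $H$ is differentiable at $(t,\rho)$, with $\rho=\rho(m)$. Define $m'$ by $c/r-m'=e^{-rh}(c/r-m)$, so that $\rho(m')=\rho-hr\rho(1-\alpha\rho)+O(h^2)$. By Lemma 3.2(vi),
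$$
H(t,\rho)=\phi(t,m,m)\le\Phi(t,m,m')=F(t,\rho(m')e^{rh},\rho(m'))\le H(t-h,\rho(m'))+o(h).
$$
Subtract $H(t,\rho)$, divide by $h$, and let $h\to0$. $\square$

**Remark 3.6.** For an exponential lifetime, (3.5) reduces to the inequality $\hat y_{\alpha m}(m)\le\lambda/(c(1-\alpha))$ in Appendix C of Angoshtari et al. (2016a).

## 4. Two estimates for the capped problem

### 4.1 A differential inequality

Let $J\subset(0,1)$ be an open interval. Call a bounded Lipschitz function $\bar f\ge0$ on $[t_0,\infty)\times[0,1]$ an *exposure bound on $J$* if, for every $\rho\in J$,
$$
F_t+(rx-\delta\bar f(t,x))F_x\le0\quad\text{almost everywhere on }(t_0,\infty)\times(\rho,1). \tag{4.1}
$$
Formally, (4.1) says that the optimal $v$ is at most $\bar f$. Because $F_t\le0$, the function $rx/\delta$ is always an exposure bound. The next proposition improves a known bound and, at the same time, gives an inequality for $H$.

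**Proposition 4.1.** *Let $\bar f$ be an exposure bound on $J$. Let $f(t,x)=\sum_jq_j(t)x^{e_j}$ be a finite sum, in which $e_j\ge1$ and each $q_j\ge0$ is non-increasing and $C^1$ with a bounded derivative. Suppose that*
$$
f_t+rxf_x-rf+\delta\bar f^{\,2}f_{xx}\le0\quad\text{on }[t_0,\infty)\times(0,1]. \tag{4.2}
$$
*Suppose also that there is a function $p$, with $0\le p(t)\le f(t,1)$ and $\sup p<r/\delta$, such that (3.1) holds with $p=p(t)$ whenever $t\ge t_0$, $\rho\in J$, and $X\in\mathcal C(x,\rho)$. Then*
$$
H_t+(r\rho-\delta f(t,\rho))H_\rho\le0\quad\text{almost everywhere on }(t_0,\infty)\times J. \tag{4.3}
$$
*If, in addition, $\delta f(t_0,\rho)\le r\rho$ on $J$, then $f$ is an exposure bound on $J$.*

*Proof.* Fix $t_1>t_0$, $\rho\in J$, and $x_1\in[\rho,1)$. Constants in this proof may depend on $\rho$. Define
$$
\Gamma(t,x)=x+h(rx-\delta f(t,x)),\qquad \rho'=\Gamma(t_1,\rho).
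$$
For small $h>0$, the function $\Gamma$ is increasing in $x$ and non-decreasing in $t$, and $\rho'\in J$. We will show that
$$
F(t_1+h,\Gamma(t_1,x_1),\rho')\le F(t_1,x_1,\rho)+o(h). \tag{4.4}
$$
Taking $x_1=\rho$ then gives (4.3). Under the additional hypothesis, $\rho'\ge\rho$. We may then replace $\rho'$ by $\rho$ in (4.4), which gives (4.1) for $f$.

*Step 1: the cost of excessive exposure.* Let $\tilde F(t,y)$ be the smoothing of $F(\cdot,\cdot,\rho')$ from Lemma 3.2(iv), with $\varepsilon=h^2$. Then $0\le\tilde F\le G$ and $0\le\tilde F_y\le C$. Consider $t\ge t_1$ and $x\in[\rho,1]$ with $y=\Gamma(t,x)\le e^{-\varepsilon}$, and note that $y\ge\rho'$. Evaluate the derivatives of $\tilde F$ at $(t+h,y)$, and put
$$
D(u)=\tilde F_t+(ry-2\delta u)\tilde F_y+\delta u^2\tilde F_{yy}\ge0,\qquad u\in\mathbf R.
$$
Averaging (4.1) gives $\tilde F_t+ry\tilde F_y\le\delta\bar v\tilde F_y$, in which $\bar v=\bar f(t,x)+C_1h$ for a constant $C_1>0$. Hence $D(\bar v)\ge0$ implies $\bar v\tilde F_{yy}\ge\tilde F_y$. Expand $D$ about $\bar v$, and use $D(u)\ge D(|u|)$, to obtain
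$$
D(u)\ge\frac{\delta}{\bar v}\tilde F_y\,(|u|-\bar v)_+^2\ge c_0\tilde F_y\,(|u|-\bar v)_+^2,
$$
in which $c_0>0$ does not depend on $h$, $t$, or $x$.

*Step 2: an approximate submartingale.* Define $\Psi(t,x)=\tilde F(t+h,\Gamma(t,x))$. By the chain rule and (4.2),
$$
\begin{aligned}
\mathcal L^v\Psi&=D(v\Gamma_x)-h\delta\tilde F_y\left(f_t+rxf_x-rf+\delta v^2f_{xx}\right)\\
&\ge\tilde F_y\left[c_0z^2-h\delta^2f_{xx}\,(v^2-\bar f^{\,2})\right],
\end{aligned}
$$
in which $z=(|v|\Gamma_x-\bar v)_+$. We have $|v|\le\bar f+C(h+z)$ and $0\le f_{xx}\le C$. Thus, for small $h$, the bracket is at least $c_0z^2-Ch(h+z+z^2)\ge-Ch^2$. It follows that $\mathcal L^v\Psi\ge-Ch^2$ for all $v\in\mathbf R$.

*Step 3: the boundary.* Let $X\in\mathcal C(x_1,\rho)$. Let $\zeta$ be the earliest of $h^{-1/2}$, $\tau$, and the first time at which $\Gamma(t_1+s,X_s)=e^{-\varepsilon}$. Because $\Psi$ is bounded, Itô's formula and localization give
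$$
\Psi(t_1,x_1)\le\mathbf E\,\Psi(t_1+\zeta,X_\zeta)+Ch^{3/2}.
$$
Write $t=t_1+\zeta$. We claim that $\Psi(t,X_\zeta)\le F(t,X_\zeta,\rho)+o(h)$, uniformly. There are three cases.

- If $\zeta=h^{-1/2}$, then $\Psi\le G(h^{-1/2})=o(h)$ by (2.1).
- If $\zeta=\tau$, then $\Psi\le G(t)=F(t,1,\rho)$.
- Otherwise, $\Gamma(t,X_\zeta)=e^{-\varepsilon}$, so $1-X_\zeta\le h(r-\delta p(t))+Ch^2$. By (3.1) and the uniform continuity of $g$,
$$
F(t,X_\zeta,\rho)\ge G(t)-hg(t)-Ch^2\ge G(t+h)-o(h)\ge\Psi(t,X_\zeta)-o(h).
$$

Lemma 3.2(iii) now gives $\Psi(t_1,x_1)\le\mathbf E\,G(t_1+\tau)+o(h)$, uniformly in $X$. Take the infimum over $X$. The smoothing changes $F$ by $O(h^2)$, so (4.4) follows. $\square$

When $f=q(t)x$, condition (4.2) holds automatically. Also, because $H_\rho\ge0$, inequality (4.3) implies condition (i) of Theorem 3.4 whenever
$$
\delta f(t,\rho)\le\beta r\rho^2\quad\text{on }(t_0,\infty)\times J. \tag{4.5}
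$$

### 4.2 Improving on capped strategies

**Proposition 4.2.** *For all $\varepsilon,\Delta\in(0,1)$, there is $p_1\in(0,r/\delta)$ with the following property. Let $t\ge0$, $\rho=\rho(m)\le1/2$, $\nu\in(0,1]$, and $R>0$, and put $p(s)=R\min(e^{-\nu rs},2\rho^\nu)$. Suppose that*

*(i) $2R\rho^\nu\le p_1$;*

*(ii) $\kappa\le k(p(s))$ on $[t+s-\Delta,\,t+s+\Delta]$ for every $s\ge0$; and*

*(iii) $(1-\varepsilon)\delta R(1-\alpha\rho)>\alpha r\rho^{1-\nu}$.*

*Then capping fails at $(t,m)$.*

*Proof.* We first prove a converse to (3.1). Suppose that $p$ is small, $\kappa\le k=k(p)$ on $[t',t'+\Delta]$, and $\rho'\le1/2$. Start at $x\in(1/2,1]$, and use $v=pX$ until the time $\zeta$ at which $X$ leaves $(1/2,1)$ or $\Delta$ has elapsed. By Lemma 3.2(iii),
$$
G(t')-F(t',x,\rho')\ge\mathbf E\int_0^\zeta g(t'+s)\,ds\ge\frac{g(t')}{k}\left(1-\mathbf E\,e^{-k\zeta}\right).
$$
The two martingales of Section 2, together with Markov's inequality for $\tau$, give
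$$
\mathbf E\,e^{-k\zeta}\le x^\gamma+e^{-k\Delta}\,\frac{\ln(1/x)}{r_p\Delta}+\frac{x^{-\omega}-1}{2^\omega-1}.
$$
The right side equals $1$ at $x=1$. Its derivative there, divided by $k$, is
$$
\frac1k\left(\gamma-\frac{e^{-k\Delta}}{r_p\Delta}-\frac{\omega}{2^\omega-1}\right)=\frac1{r-\delta p}-o(p),\qquad p\to0 .
$$
Hence there is $p_1$, which depends only on $\varepsilon$, $\Delta$, and the market, such that for $p\le p_1$,
$$
F(t',1-d,\rho')\le G(t')-\frac{g(t')\,d}{r-(1-\varepsilon)\delta p},\qquad 0\le d\le d_0(p). \tag{4.6}
$$
Here $d_0$ has a positive lower bound on compact subsets of $(0,p_1]$.

Now let $X\in\mathcal C(\rho,\rho)$. Define the shortfall process $Y$ by
$$
Y_s=(1-\varepsilon)R\rho^\nu\left((1+\nu)X_s-\nu\rho e^{rs}\right)
$$
until this expression reaches $0$, and by $Y=0$ afterward. By convexity, $\rho^\nu((1+\nu)\xi-\nu\rho)\le\xi^{1+\nu}$ for $\xi\ge0$. Taking $\xi=e^{-rs}X_s$, and using $X\le1$, we find that $0\le Y_s\le(1-\varepsilon)p(s)$ up to time $\tau$.

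For small $h$, put $\tilde X=(1-hr)X+h\delta Y$ and $\rho'=(1-hr)\rho$. Up to the time $\tau$ at which $X$ reaches $1$,
$$
\rho'\le\tilde X_s\le1-h\big(r-(1-\varepsilon)\delta p(s)\big)<1.
$$
Thus, $F(t-h,\tilde X_0,\rho')\le\mathbf E\,F(t-h+\tau,\tilde X_\tau,\rho')$.

Fix $Z$. On $\{\tau\le Z\}$, inequality (4.6) bounds the integrand by $G(t-h+\tau)-hg(t-h+\tau)=G(t+\tau)+o(h)$, uniformly. On $\{\tau>Z\}$, the integrand is at most $G(t+\tau)+h\sup_{[t+Z-1,\infty)}g$. Take the infimum over $X$, and let $h\to0$ and then $Z\to\infty$. With Lemma 3.2(vi), we obtain
$$
F(t,\tilde X_0e^{rh},\rho')\le H(t,\rho)+o(h),\qquad \tilde X_0e^{rh}=\rho+h\delta Y_0+O(h^2).
$$

Define $m'>m$ by $\rho(m')=\rho'$. By (2.2),
$$
\phi(t,m,m)\le\Phi(t,m,m')=F\left(t,\;\rho+\frac{h\alpha r\rho^2}{1-\alpha\rho},\;\rho'\right).
$$
Condition (iii) says that $\delta Y_0>\alpha r\rho^2/(1-\alpha\rho)$. By Lemma 3.2(v), the right side is therefore at most $H(t,\rho)-c_0h+o(h)$ for some $c_0>0$. For small $h$, this is less than $H(t,\rho)=\Phi(t,m,m)$. $\square$

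## 5. Optimality of capping maximum wealth

### 5.1 Maximum wealth near the safe level

The following theorem is our main result.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, and fix $t_0\ge0$.*

*(i) If $\liminf_{s\to\infty}e^{-rs}\kappa(t_0+s)>\delta/\alpha$, then there is $\bar m<c/r$ such that capping is optimal at $(t,m)$ for all $t\ge t_0$ and $m\in(\bar m,c/r)$.*

*(ii) If $\limsup_{s\to\infty}e^{-rs}\kappa(t_0+s)<\delta/\alpha$, then there is $\bar m<c/r$ such that capping fails at $(t_0,m)$ for all $m\in(\bar m,c/r)$.*

*Proof.* (i) Put $\eta(t)=e^{-r(t-t_0)}$. Because $k(p)\sim r/p$, there are $R<\alpha r/\delta$ and $t_1\ge t_0$ such that $\kappa\ge k(R\eta)$ on $[t_1,\infty)$. Let $p=p_0$ on $[t_0,t_1)$ and $p=R\eta$ on $[t_1,\infty)$. By Lemma 3.1(i) and (ii), inequality (3.1) holds with $p=p(t)$. Choose $C_1,C_2>0$ such that $p\le C_1\eta$ and $p\le R\eta+C_2\eta^2$. We apply Proposition 4.1 three times.

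First, choose a non-increasing $C^1$ function $q_1$ with $p\le q_1\le r/\delta$ and with $q_1=R\eta$ for large $t$. Then $q_1x$ is an exposure bound on $(0,1)$.

Second, define
$$
q_2(t)=C_1\eta(t)\exp\left(2\delta\int_t^\infty q_1^2\right).
$$
Then $q_2'+rq_2+2\delta q_1^2q_2=0$, so $f=q_2x^2$ satisfies (4.2) with $\bar f=q_1x$. Hence $q_2x^2$ is an exposure bound on $J=(0,\rho_0)$ for small $\rho_0$.

Third, define
$$
\psi=\delta q_2^2\left(6+\frac{2R}{C_2\eta}\right),\qquad q_3(t)=C_2\eta(t)^2\exp\left(\int_t^\infty\psi\right),\qquad f=R\eta x^2+q_3x^3 .
$$
The integral is finite because $q_2=O(\eta)$. With $\bar f=q_2x^2$, the left side of (4.2) equals
$$
-\psi q_3x^3+\delta q_2^2x^4(2R\eta+6q_3x),
$$
which is non-positive because $x\le1$ and $q_3\ge C_2\eta^2$. Thus, (4.3) holds for this $f$.

Choose $\beta\in(\delta R/r,\alpha)$. Because $f(t,\rho)\le(R+q_3(t_0)\rho)\rho^2$, inequality (4.5) holds after we decrease $\rho_0$. Apply Theorem 3.4 with $m_1=c/r$.

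(ii) Let $L$ denote the upper limit. Choose $R$, $\varepsilon$, and $\Delta$ such that $(1-\varepsilon)\delta R>\alpha r$ and $RLe^{r\Delta}<r$. We apply Proposition 4.2 with $\nu=1$. Its conditions (i) and (iii) hold for small $\rho$.

There is $Z$ such that, for $s\ge Z$, we have $\kappa\le k(Re^{-rs})\le k(p(s))$ on $[t_0+s-\Delta,t_0+s+\Delta]$. For $s\le Z$, we have $k(p(s))\ge k(2R\rho)$, which tends to $\infty$ as $\rho\to0$. Hence condition (ii) also holds for small $\rho$. $\square$

Part (ii) includes every exponential lifetime. When mortality grows quickly enough, capping becomes optimal for all maxima at once.

**Theorem 5.2.** *Suppose that*
$$
\inf_{s\ge0}e^{-rs}\big(\kappa(t_0+s)-r+\delta\big)>\sqrt{\delta^2/\alpha^2+2\delta r}. \tag{5.1}
$$
*Then capping is optimal at $(t,m)$ for all $t\ge t_0$ and $0<m<c/r$.*

*Proof.* Choose $\beta<\alpha$ such that (5.1) still holds with $\beta$ in place of $\alpha$. Let $q$ solve $q'=-(r+2\delta q^2)q$ with $q(t_0)=\beta r/\delta$. Explicitly,
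$$
\frac{r^2}{q(t)^2}=\left(\frac{\delta^2}{\beta^2}+2\delta r\right)e^{2r(t-t_0)}-2\delta r .
$$
Thus, $k(q)\le r/q+r-\delta\le\kappa$. Because $k(q(t))$ increases with $t$, Lemma 3.1(i) gives (3.1) with $p=q(t)$.

By Proposition 4.1, $qx$ is an exposure bound on $(0,1)$. The function $f=qx^2$ satisfies (4.2) with $\bar f=qx$, and it satisfies (4.5). Apply Theorem 3.4 with $J=(0,1)$ and $m_1=c/r$. $\square$

**Corollary 5.3.** *Suppose that $L=\lim_{t\to\infty}e^{-rt}\kappa(t)$ exists in $[0,\infty]$. There is an age beyond which capping is optimal for every $m\in(0,c/r)$ if and only if $L>0$.*

*Proof.* If $L>0$, then (5.1) holds for large $t_0$. If $L=0$, then Theorem 5.1(ii) applies at every age. $\square$

### 5.2 Maximum wealth away from the safe level

The next theorem requires no particular rate of aging.

**Theorem 5.4.** *Suppose that $\kappa(t)\to\infty$.*

*(i) For every $\bar m<c/r$, there is $t_0$ such that capping is optimal for all $t\ge t_0$ and $m\le\bar m$.*

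*(ii) There is $\underline m>0$ such that capping is optimal for all $t\ge0$ and $m\le\underline m$.*

*Proof.* In both parts, we apply Theorem 3.4 with $\beta=\alpha/2$. Then
$$
\rho_\beta(m_1)=\frac{c/r-m_1}{c/r-\alpha(m+m_1)/2}\ge1-\frac{rm_1}c. \tag{5.2}
$$

(i) Fix $m_1\in(\bar m,c/r)$. Put $\rho_0=(1-rm_1/c)/2$, $J=(\rho_0,1)$, and $p=\beta r\rho_0/\delta$. For large $t_0$, we have $\kappa\ge k(p)$ on $[t_0,\infty)$. The function $f=px$ satisfies (4.5), so Proposition 4.1 gives condition (i) of Theorem 3.4.

By (5.2), there is $\rho_2<\rho(m_1)$ such that $\rho_\beta(m_1)\le\rho_2$ for all $m\le\bar m$. Choose $Z$ strictly between $T(\rho(m_1))$ and $T(\rho_2)$. Drawdown occurs no later than the time at which wealth reaches the initial drawdown level. Hence (3.2) and Lemma 3.1(iv) give
$$
H(t,\rho_\beta(m_1))\le G(t+T(\rho_2)),\qquad \phi(t,m_1,m_1)\ge c_0G(t+Z),
$$
with $c_0>0$. Because $\kappa\to\infty$, we have $G(t+T(\rho_2))/G(t+Z)\to0$. Thus, condition (ii) holds for large $t_0$.

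(ii) We first show that, uniformly in $t\ge0$,
$$
G(t)-\phi(t,m,m)\le(1+o(1))\,g(t)\,\frac{(1-\alpha)m}{c},\qquad m\to0. \tag{5.3}
$$
Fix an integer $j$ and a strategy, and let $\zeta$ be the time at which $W$ first reaches $2^jm$. By Lemma 3.1(iii), $G(t)-\mathbf E\,G(t+\tau_\alpha\wedge\zeta)$ is at most the right side of (5.3). Applying the second estimate of that lemma to each doubling of the maximum gives
$$
\mathbf P(\zeta<\tau_\alpha)\le(1+o(1))\left(\frac{1-\alpha}{2-\alpha}\right)^j.
$$
On $\{\zeta<\tau_\alpha\}$, Lemma 3.1(ii) and (2.1) bound the conditional expectation of $G(t+\zeta)-G(t+\tau_\alpha)$ by $C2^jm\,g(t)$, with $C$ independent of $j$. Because $2(1-\alpha)<2-\alpha$, we obtain (5.3) by letting $m\to0$ and then $j\to\infty$.

Put $p=\beta r/(2\delta)$. By Lemma 3.1(iii), there is $\rho_0\in(1/2,1)$ such that (3.1) holds with this $p$ for all $X\in\mathcal C(x,\rho)$ with $\rho\in J=(\rho_0,1)$. The function $f=px$ satisfies (4.5), so condition (i) of Theorem 3.4 holds with $t_0=0$. By (5.2), $J$ contains the required ratios when $m_1$ is small.

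It remains to check condition (ii) for small $m_1$ and all $m\le m_1/2$. Let $t^*$ be the age from part (i) for $\bar m=c/(2r)$. For $t\ge t^*$, we have $\phi(t,m_1,m_1)=H(t,\rho(m_1))\ge H(t,\rho_\beta(m_1))$.

For $t\le t^*$, equation (5.2) gives $T(\rho_\beta(m_1))\ge(1-3\alpha/4)m_1/c$. Thus, uniformly on $[0,t^*]$,
$$
G(t)-H(t,\rho_\beta(m_1))\ge(1-o(1))\,g(t)\,\frac{(1-3\alpha/4)m_1}{c},\qquad m_1\to0.
$$
Comparison with (5.3) at $m_1$ gives condition (ii). $\square$

### 5.3 Gompertz mortality

In this section, $\lambda(t)=\lambda_0e^{bt}$ with $\lambda_0,b>0$.

**Theorem 5.5.** *(i) If $b>r$, then capping is optimal outside a compact subset of $[0,\infty)\times(0,c/r)$.*

*(ii) Let $b=r$, and fix $t$. For all $m$ close enough to $c/r$, capping is optimal at $(t,m)$ if $\lambda(t)>\delta/\alpha$, and it fails if $\lambda(t)<\delta/\alpha$.*

*(iii) If $b\ge r$, then capping is optimal for every $m$ once*
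$$
\lambda(t)>(b+r-\delta)_++\sqrt{\delta^2/\alpha^2+2\delta r}.
$$

*(iv) For every $b>0$ and $m\in(0,c/r)$, capping fails at $(0,m)$ if $\lambda_0$ is small enough.*

*Proof.* Recall that $\kappa=\lambda-b$. Part (ii) follows from Theorem 5.1, and part (iii) follows from Theorem 5.2. Part (i) follows from part (iii), Theorem 5.1(i), and Theorem 5.4(ii).

For part (iv), hold $\pi=1$ until wealth reaches $c/r$, and hold $\pi=0$ afterward. With positive probability, wealth stays close to an increasing line until it reaches $c/r$, and drawdown never occurs. Thus, $\phi(0,m,m)\le1-c_0$, with $c_0>0$ independent of $\lambda_0$.

On the other hand, fix $Z>T(\rho(m))$. Iterating Lemma 3.1(iv) gives $\mathbf P(\tau>jZ)\le(1-c_1)^j$ for every capped strategy, with $c_1>0$. Hence $\Phi(0,m,m)\ge G(jZ)(1-(1-c_1)^j)$ for all $j$. It follows that $\Phi(0,m,m)\to1$ as $\lambda_0\to0$. $\square$

**Remark 5.6.** Suppose that $b>r$ and that $\lambda_0$ is small. By parts (i) and (iv), capping at age $0$ is optimal for low maxima, fails at some intermediate maximum, and is optimal again for high maxima.

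For the first set of parameters in Angoshtari et al. (2016a), we have $r=0.04$, $\delta=0.005$, and $\alpha=0.5$. With $b=0.1$, part (iii) applies once $\lambda(t)\ge0.158$. This condition is only sufficient.

When $b<r$, a critical high-water mark survives in an asymptotic sense, and we can locate it.

**Theorem 5.7.** *Suppose that $0<b<r$, and define*
$$
\rho^*(t)=\left(\frac{\delta}{\alpha\lambda(t)}\right)^{r/(r-b)}.
$$
*For every $\varepsilon\in(0,1)$ and all large $t$, capping is optimal at $(t,m)$ if $\rho(m)\ge(1+\varepsilon)\rho^*(t)$, and it fails if $\rho(m)\le(1-\varepsilon)\rho^*(t)$.*

*Proof.* See Appendix C. $\square$

By (2.2), the change occurs at $c/r-m\sim(1-\alpha)(c/r)\rho^*(t)$. The exponent in $\rho^*$ tends to infinity as $b\uparrow r$.

## 6. Summary and Conclusions

We studied when an aging individual who consumes at a constant rate should let her maximum wealth rise. Under Assumption 2.1, we proved the following.

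- Near the safe level, capping is optimal if the lower limit of $e^{-rs}\kappa(t+s)$ exceeds $\delta/\alpha$. It fails if the upper limit is less than $\delta/\alpha$.
- If $\kappa\to\infty$, then capping is optimal at all ages for low maxima. It is also optimal at advanced ages for maxima bounded away from the safe level.
- Under a Gompertz law with $b>r$, capping is optimal outside a compact set of ages and maxima. It fails somewhere inside that set if the initial hazard rate is small.
- Under a Gompertz law with $b<r$, capping fails near the safe level at every age. At advanced ages, the change occurs at $\rho(m)\sim\rho^*(t)$.

The two sharp results have a common interpretation. Let $T$ be the time for which riskless investment would postpone drawdown from the maximum. In the limits covered by Theorems 5.1 and 5.7, the individual caps her wealth when $\alpha e^{-rT}\kappa(t+T)$ exceeds $\delta$. She therefore responds to her mortality at the future date of drawdown, which a rule based on her present hazard rate ignores.

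We have not determined the optimal strategy where capping fails, and we have no closed form for the optimal capped strategy. Nor have we measured how much probability is lost by using a constant-hazard approximation.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (i) Write $k=k(p)$. On $\{X>0\}$, the drift of $e^{-ks}X_s^\gamma$ is $\delta\gamma(\gamma-1)e^{-ks}X^\gamma(v/X-p)^2\ge0$. Stop when $X$ leaves $(\varepsilon,1)$, and let $\varepsilon\to0$, to obtain $\mathbf E\,e^{-k\tau}\ge x^\gamma\ge1-\gamma(1-x)$. Because $g(t+s)\le g(t)e^{-ks}$,
$$
G(t)-\mathbf E\,G(t+\tau)\le g(t)\,\frac{1-\mathbf E\,e^{-k\tau}}k\le\frac{g(t)(1-x)}{r-\delta p}.
$$

(ii) Repeat this argument with $k(p)=k_0$, using (2.1). Define $p_0$ by $r-\delta p_0=(r-\delta p)/A$.

(iii) Put $d=\sqrt{1-\rho}$ and $\psi(x)=(1-x)-(1-x)^2/(2d)$. On $[\rho,1]$, we have $0\le\psi\le d^2$, $-1\le\psi'\le-1+d$, and $\psi''=-1/d$. Maximizing over $v$ gives
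$$
\mathcal L^v\psi+b_0\psi\le-\tilde r,\qquad \tilde r:=r\rho(1-d)-\delta d-b_0d^2 .
$$
Note that $\tilde r\to r$ as $\rho\to1$. When $\tilde r>0$, Itô's formula and Fatou's lemma give
$$
\tilde r\,\mathbf E\int_0^\zeta e^{b_0s}ds+\psi(\rho)\,\mathbf P(\zeta<\infty,\,X_\zeta=\rho)\le\psi(x)\le1-x .
$$
Both estimates follow from (2.1) and $\psi(\rho)=(1-\rho)(1-d/2)$.

(iv) Stopped at $\tau$, the $\mathbf Q$-local martingale $e^{-rs}X_s$ is bounded above, so it is a submartingale. Thus, $x\le\mathbf Q(\tau\le Z)+e^{-rZ}$. The Cauchy–Schwarz inequality gives $\mathbf Q(\tau\le Z)^2\le e^{2\delta Z}\mathbf P(\tau\le Z)$. $\square$

*Proof of Lemma 3.2.* (i) Monotonicity in $t$ and $\rho$ follows from the definition. Using $v=0$ for an initial period gives (3.2), which then gives monotonicity in $x$.

(ii) $F$ is Lipschitz in $t$ because $g$ is bounded. If $X\in\mathcal C(x,\rho)$, then $\ell X\in\mathcal C(\ell x,\ell\rho)$, and $\ell X$ reaches $1$ when $X$ reaches $1/\ell$. Lemma 3.1(ii), applied at that time, shows that the two costs differ by at most $C(\ell-1)$. The Lipschitz property in $\ln x$ follows from $F(t,\ell x,\rho)\le F(t,\ell x,\ell\rho)$.

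(iii) The second assertion follows by conditioning at $\zeta$. For the first, on $\{\zeta<\infty\}$, round $t+\zeta$ down and $X_\zeta$ up to a grid of mesh $\varepsilon$ that includes the level $1$. Use $v=0$ until $X$ reaches the rounded level. Then follow an $\varepsilon$-optimal strategy for that grid point, driven by the later increments of $B$. There are countably many grid points, so the result belongs to $\mathcal C(x,\rho)$. By (i) and (ii), its cost is at most $\mathbf E\,F(t+\zeta,X_\zeta,\rho)+C\varepsilon$.

(iv) $F^\varepsilon$ is a convolution in $(t,\ln x)$. It is defined and smooth on a neighborhood of the stated set. Let $X$ start at $x$ with constant $v$, and let $\zeta$ be the earlier of $h$ and the exit time from a small neighborhood of $x$. Apply (iii) to $e^{\varepsilon z_2}X$ at age $t+\varepsilon z_1$, and integrate against $\chi$. This gives $F^\varepsilon(t,x)\le\mathbf E\,F^\varepsilon(t+\zeta,X_\zeta)$. Apply Itô's formula, divide by $h$, and let $h\to0$.

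(v) Let $Z=T(\rho/2)$ and $h\le\min(1,T(x))$. By (3.2) and Lemma 3.1(iv),
$$
F(t,x,\rho)\le F(t+h,xe^{rh},\rho)\le F(t,xe^{rh},\rho)-\tfrac14h\rho^2e^{-2\delta Z}\min_{[t,\,t+Z+1]}g ,
$$
which gives the lower bound on the slope. Next, take $v=rx/\delta$ in (iv), and use $F^\varepsilon_t\le0$, to obtain $xF^\varepsilon_{xx}\ge(\delta/r)F^\varepsilon_x$. Thus, $F^\varepsilon$ is a convex function of $x^{1+\delta/r}$, and so is its limit $F$. Because $F$ is strictly increasing in $x$, it is strictly convex in $x$.

(vi) Let $X\in\mathcal C(x,\rho)$ and $\xi=X_{h\wedge\tau}$. By (i), (iii), and Jensen's inequality, $\mathbf E\,G(t-h+\tau)\ge F(t,\mathbf E\,\xi,\rho)$. By (ii), it suffices to show that $\mathbf E\,\xi\ge xe^{rh}-o(h)$, uniformly in $X$.

We have $\mathbf E^{\mathbf Q}\xi=x+r\,\mathbf E^{\mathbf Q}\int_0^{h\wedge\tau}X_s\,ds$. Hence $\mathbf E^{\mathbf Q}(\xi-\rho)=O(h)$, and Markov's inequality gives $\mathbf Q(\tau\le h)=O(h)$. It follows that $\mathbf E^{\mathbf Q}\xi\ge xe^{rh}-O(h^2)$. Finally, because $0\le\xi-\rho\le1$,
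$$
\mathbf E(\xi-\rho)\ge(1-h^{1/4})\left[\mathbf E^{\mathbf Q}(\xi-\rho)-\mathbf Q\left(e^{\theta B_h+\delta h}<1-h^{1/4}\right)\right].
$$
The last probability is $o(h)$ by the Gaussian tail bound, which completes the proof. $\square$

## Appendix B: Proof of Proposition 3.3

Let $X^j\in\mathcal C(x,\rho)$ be a minimizing sequence, with hitting times $\tau_j$. Set $v=0$ after $\tau_j$. Then $Y^j_s=e^{-rs}X^j_s$ is a $\mathbf Q$-martingale with values in $(0,1]$.

Fix $Z$, and put $\zeta=\tau_i\wedge\tau_j\wedge Z$. Let $\zeta'$ be the earlier of $\zeta$ and the first time at which $|X^i-X^j|\ge\varepsilon$. At time $\zeta'$, apply the first part of Lemma 3.2(iii) to $(X^i+X^j)/2$, and apply the second part to $X^i$ and $X^j$. By strict convexity and compactness, there is $c_\varepsilon>0$ such that
$$
F(t,x,\rho)\le\tfrac12\mathbf E\left[G(t+\tau_i)+G(t+\tau_j)\right]-c_\varepsilon\,\mathbf P\Big(\sup_{s\le\zeta}|X^i_s-X^j_s|\ge\varepsilon\Big).
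$$
Therefore, $X^i_\zeta-X^j_\zeta\to0$ in probability as $i,j\to\infty$.

On $\{\zeta=\tau_i\}$, we have $Y^i_Z=e^{-r\zeta}\ge Y^j_Z$, and the symmetric statement holds on $\{\zeta=\tau_j\}$. Optional stopping then gives
$$
\mathbf E^{\mathbf Q}|Y^i_Z-Y^j_Z|=\mathbf E^{\mathbf Q}|Y^i_\zeta-Y^j_\zeta|\to0 .
$$
The $Y^j$ are bounded, so on each finite horizon they converge in $L^2(\mathbf Q)$ to a stochastic integral $Y$. Along a subsequence, the convergence is almost surely locally uniform. Thus, $X_s=e^{rs}Y_s$ belongs to $\mathcal C(x,\rho)$. Let $\tau$ be its hitting time of $1$.

For $s'\ge s$, we have $Y^j_{s'}\le\max(Y^j_s,e^{-rs})$, and this inequality passes to $Y$. After $\tau$, the martingale $Y$ therefore never exceeds $Y_\tau$, so it is constant. Hence $X_s>1$ for $s>\tau$, which implies $\limsup_j\tau_j\le\tau$. By Fatou's lemma, $X$ is optimal.

For uniqueness, apply the same argument to a sequence that alternates between two minimizers. $\square$

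## Appendix C: Proof of Theorem 5.7

Put $\nu=b/r\in(0,1)$, so that $\rho^*(t)^{1-\nu}=\delta/(\alpha\lambda(t))$.

*Failure of capping.* Choose $\varepsilon',\Delta\in(0,1)$ such that $(1-\varepsilon')^3>(1-\varepsilon)^{1-\nu}$ and $(1-\varepsilon')e^{b\Delta}<1$. Apply Proposition 4.2 with $\varepsilon'$ and $R=(1-\varepsilon')r/\lambda(t)$. For large $t$ and $\rho\le(1-\varepsilon)\rho^*(t)$, its conditions (i) and (iii) hold. Condition (ii) holds because $\lambda(t)e^{b(s+\Delta)}\le k(Re^{-bs})$ for all $s\ge0$ once $t$ is large.

*Optimality of capping.* We verify the conditions of Theorem 3.4 for large $t_0$. Write $\rho^*=\rho^*(t_0)$, and suppose that $\rho(m)\ge(1+\varepsilon)\rho^*$. All error terms below are uniform in $t\ge t_0$ and in $m$ as $t_0\to\infty$.

*Step 1: condition (i).* Define
$$
q=\frac r\lambda\left(1+\frac{b+r+1}\lambda\right).
$$
For large $t$, direct expansion gives $k(q)\le\lambda-b=\kappa$ and $q'+bq+2\delta q^3\le0$. By Lemma 3.1(i) and Proposition 4.1, $qx$ is an exposure bound on $(0,1)$. With $\bar f=qx$, the function $f=qx^{1+\nu}$ satisfies (4.2), because $\nu r=b$ and $\nu(1+\nu)\le2$. Thus, $f$ satisfies (4.3) and is itself an exposure bound on $(0,1)$.

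Define $m_1$ by $\rho(m_1)=\rho_1:=(1+\varepsilon/2)\rho^*$. Fix $\beta<\alpha$ such that
$$
\beta(1+\varepsilon/4)^{1-\nu}>\alpha,\qquad 1+\frac{\alpha-\beta}{1-\alpha}<\frac{1+\varepsilon/2}{1+\varepsilon/4}.
$$
The first inequality gives (4.5) on $J=((1+\varepsilon/4)\rho^*,1)$ for large $t_0$. By (2.2), we have $m_1-m\ge(1-\alpha)(c/r)\varepsilon\rho^*/2$. Hence
$$
1+c_1\rho^*\le\frac{\rho_1}{\rho_\beta(m_1)}=1+\frac{(\alpha-\beta)(m_1-m)}{c/r-\alpha m_1}\le1+\frac{\alpha-\beta}{1-\alpha}, \tag{C.1}
$$
in which $c_1=(\alpha-\beta)(1-\alpha)\varepsilon/2$. Thus, $J$ contains the required ratios, and condition (i) holds.

*Step 2: an upper bound for $H$.* We claim that, uniformly in $\rho\le1/2$,
$$
H(t,\rho)\le(1+o(1))\,G(t+T(\rho))\,e^{-\delta T(\rho)}. \tag{C.2}
$$
In this step, write $T=T(\rho)$ and $\Lambda=\lambda(t+T)$, and define $p$ by $k(p)=\Lambda$. Because $G$ is log-concave, $G(t+\tau)\le G(t+T)e^{-\Lambda(\tau-T)}$.

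Starting from $\rho$, use $v=0$ for a period of length $p$. Then use $v=pX$ until $X$ reaches $1$ or $\rho$, and start again if it reaches $\rho$. This process belongs to $\mathcal C(\rho,\rho)$. The martingales of Section 2 give
$$
\mathbf E\,e^{-\Lambda\tau}\le e^{-\Lambda p}(\rho e^{rp})^\gamma+e^{-\omega rp}\,\mathbf E\,e^{-\Lambda\tau}.
$$
Now $r\gamma=\Lambda+\delta(1+p)$, while $p\to0$ and $\omega p\to\infty$. Thus, $\mathbf E\,e^{-\Lambda\tau}\le(1+o(1))e^{-(\Lambda+\delta)T}$, which proves (C.2).

*Step 3: a lower bound for $\phi$.* From now on, $T=T(\rho_1)=O(\ln\lambda(t_0))$ and $\Lambda=\lambda(t+T)=\lambda(t)\rho_1^{-\nu}$. Let $Z$ be the time at which the solution of
$$
x'(s)=rx-\delta q(t+s)x^{1+\nu},\qquad x(0)=\rho_1,
$$
reaches $1$. Because $f$ is an exposure bound, $F(t,\rho_1,\rho)\ge G(t+Z)$ for every $\rho<\rho_1$.

Given any strategy that starts from $w=m=m_1$, let $X=(c/r-W)/(c/r-\alpha m_1)$. Apply Lemma 3.2(iii) at the exit time from $(\rho,1)$, and use $\tau_\alpha\le\tau$. This gives
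$$
F(t,\rho_1,\rho)\le\mathbf E\,G(t+\tau_\alpha)+G(T(\rho)).
$$
Let $\rho\to0$ to obtain $\phi(t,m_1,m_1)\ge G(t+Z)$.

Because $x(s)\le\rho_1e^{rs}$ and $q(t+s)\le q(t)e^{-bs}$, we have $(\ln x)'\ge r-\delta q(t)\rho_1^\nu$. Therefore,
$$
0\le Z-T\le\frac{\delta T}\Lambda\left(1+O(1/\lambda(t_0))\right),
$$
and
$$
\int_{t+T}^{t+Z}\lambda\le\Lambda(Z-T)e^{b(Z-T)}\le\delta T+o(1).
$$
The last inequality uses $T^2/\lambda(t_0)\to0$. Thus,
$$
\phi(t,m_1,m_1)\ge(1-o(1))\,G(t+T)\,e^{-\delta T}. \tag{C.3}
$$

*Step 4: condition (ii).* Put $d=r^{-1}\ln(1+c_1\rho^*)$. Because $\lambda(t_0)(\rho^*)^{1-\nu}=\delta/\alpha$, there is $c_2>0$, independent of $t_0$, such that $\Lambda d\ge c_2$ for large $t_0$. By (C.1) and (C.2),
$$
H(t,\rho_\beta(m_1))\le H(t,\rho_1e^{-rd})\le(1+o(1))\,e^{-c_2}\,G(t+T)\,e^{-\delta T}.
$$
For large $t_0$, this is less than the right side of (C.3). Hence condition (ii) holds, and Theorem 3.4 shows that capping is optimal at $(t_0,m)$. $\square$
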